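# What Long Counterexamples Cost: A Superlinear Symbol Lower Bound for Randomized Automata Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound on the number of input symbols needed to learn a Mealy machine when the teacher returns long counterexamples. Kruger proved such a bound for the strategic $L^\#$ algorithm. Our bound applies to all learning algorithms with polynomially many hypotheses of polynomial size, including randomized algorithms with unlimited computation time. For machines with $n$ states and $n$ inputs, and counterexamples whose length $m$ is a sufficiently large polynomial in $n$, such an algorithm needs $n^{15/14-o(1)}m$ symbols in expectation. Hence the parameter $m$ cannot be removed from the symbol complexity. Its cost also exceeds, by a polynomial factor, the $nm\log m$ symbols used by binary search on the counterexamples. The result is unconditional and remains superlinear in $n$ for every alphabet of size $n^{\Omega(1)}$.

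## 1 Introduction

Active automata learning reconstructs a finite-state model of a system from experiments. In Angluin's framework [1], adapted to Mealy machines, the learner obtains information from a teacher in two ways:

**Output queries.** The learner chooses an input word and sees the outputs of the hidden machine.

**Equivalence queries.** The learner submits a hypothesis and receives either a confirmation or a counterexample.

Let $n$ be the number of states, $k$ the number of inputs and $m$ the maximal length of a counterexample. The best known algorithms, such as those of [12, 6, 14], use at most $n$ equivalence queries and

$$\mathcal O(kmn^2+nm\log m)$$

input symbols [14, Theorem 3.15]. Kruger [7, Theorem 5.3] showed that strategic $L^\#$ can be forced to use $\Omega(kmn^2)$ symbols, plus about $m\log(m/n)$ for each counterexample. That proof follows the rules of one algorithm. It leaves open whether other learners must pay for long counterexamples.

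One could hope for a learner that spends only a binary search, or a few random experiments, on each counterexample and otherwise works with short words. Its symbol complexity would be $\mathrm{poly}(k,n)+nm\,\mathrm{polylog}(m)$. We show that no such learner exists if its hypotheses are polynomial in number and size. For a wide range of parameters (Theorem 4.1), every randomized algorithm $A$ whose hypotheses have at most $h\le m/10$ states satisfies

$$\#inp\_symb(A,n,k,m)\;\ge\;\min\{k^{1/9},n^{1/14}\}\cdot\frac{nm}{\log^9 m}\;-\;h\cdot\#equiv(A,n,k,m).$$

This is smaller than the bound for strategic $L^\#$, and we do not claim that it is tight. The improvement is that it assumes nothing about how the learner chooses its queries.

The main obstacle is that a randomized learner can shorten a counterexample by cutting out random factors. The number of attempts is roughly the number of states that the counterexample visits, so direct constructions force only about one long query per state. To force more, the same states must obstruct the learner many times, and the learner must not find short words that test them. We construct *puzzles* that have about $q^3$ states of their own and require about $q^4$ long queries.

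**Related work.** Balcázar et al. [3] proved a general trade-off between membership and equivalence queries. It was transferred to Mealy machines in [7] and improved by Kruger, Garhewal and Vaandrager [8]. These general bounds count queries and do not contain $m$. With unlimited computation, the number of queries can be made polynomial in $k$ and $n$ alone, see Chase and Freitag [5]. Our result shows that this fails for their total length. Some charge for equivalence queries is unavoidable, because the halving algorithm [9] uses very large hypotheses and no output queries.

Several of our ingredients are classical. Our checkers are a form of hashing by convolution [10], and our locks descend from the combination locks of Moore [11]. The teacher exploits small hypotheses in the spirit of Angluin [2]. Comparing a real system with an ideal one until their answers first differ is standard in cryptography [4].

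**Approach.** Section 2 fixes the model and states a lemma about guessing. Section 3 constructs the target machines and their counterexamples. Section 4 proves the lower bound. Two auxiliary proofs are in Appendix A.

## 2 Preliminaries

Logarithms have base 2, and $[a]=\{1,\dots,a\}$.

### 2.1 Mealy Machines and Learning Algorithms

A Mealy machine has finitely many states and an initial state. For each state and input it has one output and one successor. Our target machines have outputs $0$ and $1$. A machine *accepts* a word if its last output on that word is $1$. A *counterexample* is a word on which the hypothesis and the target produce different output sequences.

**Definition 2.1.** A *learning algorithm* $A$ is a randomized procedure that knows $n$, $k$ and $m$ and poses output and equivalence queries. For every target and teacher, it must submit a correct hypothesis with probability at least $1/2$. It is *$h$-bounded* if all its hypotheses have at most $h$ states.

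We write $\#inp\_symb(A,n,k,m)$ for the expected total length of its output queries and $\#equiv(A,n,k,m)$ for its expected number of equivalence queries. Both are taken in the worst case over targets with at most $n$ states and $k$ inputs, and over teachers whose counterexamples have length at most $m$.

### 2.2 Guessing Secrets

We use the Schwartz–Zippel lemma [13, 15]: a nonzero polynomial of total degree $c$ over a finite field $\mathbb F$ vanishes at a uniformly random point with probability at most $c/|\mathbb F|$. The following game takes care of adaptivity.

**Definition 2.2.** In a *guessing game*, finitely many independent random variables with finite ranges, the *secrets*, are hidden from a deterministic player. The player adaptively makes a bounded number of *tests*. A test is a decision tree that reads unrevealed secrets and ends in success or failure. On success, the secrets that were read are revealed. On failure, the player learns only that the test failed.

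The *weight* of a test is $\mathbb E[2^G\mathbf 1_{\text{success}}]$, where $G$ is the number of secrets read. The expectation uses the original distribution of the unrevealed secrets, without conditioning on earlier failures.

**Lemma 2.3.** *If the weights sum to at most $W$ along every sequence of outcomes, then the probability that at least $r$ secrets are revealed is at most $e^W2^{-r}$.*

## 3 Generating Long Counterexamples

In this section we define one long word $w$ and a family of machines that accept it. In Sections 3 and 4 we put

$$\ell=\log m,\qquad \kappa=\min\{k^{1/9},n^{1/14}\},$$

and assume that $m\ge n^2$ and $\kappa\ge\ell^6$. Asymptotic notation refers to $n\to\infty$, uniformly in $k$ and $m$.

Let $q$ be the largest power of two with $q\le\varepsilon\kappa/\ell^{1/9}$, where $\varepsilon>0$ is a sufficiently small absolute constant. For large $n$,

$$q^9\ell\le\varepsilon k,\qquad q^{14}\ell\le\varepsilon n,\qquad q\ge\ell^5.$$

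Put $s=q^3$, $T=q^3(s+2)$ and $Z=2Ts$. Let $c$ be the largest integer with $Zc2^c\le m-\ell-1$. Then $1\le c\le\ell$.

### 3.1 The Long Word

The word $w$ lists the steps of a counter. A *digit* is a triple $(z,r,e)$ with a stage $z\in\{0,\dots,Z\}$, a position $r\in[c]$ and a bit $e$. A *letter* is a pair of digits

$$\big((z,r,e),(z',r,e')\big)\qquad\text{with } z<Z \text{ and } z'\in\{z,z+1\}.$$

These are its *source* and *target* digits, and the letter *lies in* stage $z$. There are $8cZ=\mathcal O(q^9\ell)$ letters.

**Definition 3.1.** An *entry* $E$ is a sequence of $c$ letters with positions $1,\dots,c$ such that:

- the source bits represent a *value* $v$, least significant bit first, and the target bits represent $v+1 \bmod 2^c$;
- if $v=2^c-1$, then $z'=z+1$ in every letter and the entry is called *closing*; otherwise $z'=z$ in every letter.

We write $\mathrm{in}(E)$ and $\mathrm{out}(E)$ for its sets of source and target digits.

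The letters of an entry may lie in different stages. An entry is determined by $\mathrm{in}(E)$. A *format automaton* with $\mathcal O(c)$ states recognizes the sequences of entries and keeps track of where entries end and whether they are closing.

For $z=0,\dots,Z-1$ and $v=0,\dots,2^c-1$, in lexicographic order, take the entry of value $v$ whose letters all lie in stage $z$. Their concatenation is $w$. By the choice of $c$, we have $m/5\le|w|\le m-\ell-1$. We divide $w$ as follows.

- A *slot* consists of $s$ consecutive stages. We denote its length by $L$.
- A *group* consists of $s+2$ slots, numbered $0,\dots,s+1$.
- A *segment* consists of $q^2$ groups, of which $q$ are reserved for each $y\in\mathbb F_q$.
- The word $w$ consists of segments $1,\dots,q$, which together have $T$ slots, followed by a *tail* of $T$ slots. Thus $|w|=2TL$.

Consecutive entries $E,E'$ of $w$ satisfy $\mathrm{out}(E)=\mathrm{in}(E')$. We call this set the *boundary* between them, and define the initial and final boundaries likewise. The last letter of a stage occurs only once in $w$, so it identifies the boundary that follows it.

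Let $\$$ be an extra input. The *honest remainder* at a boundary is the rest of $w$ followed by $\$$. The *first deviation* of another input is the first position of the honest remainder at which the two differ.

### 3.2 Checkers

A checker is a small automaton that detects most changes to a factor of $w$.

**Definition 3.2.** Let $A,A'$ be boundaries and let $u=E_1\cdots E_l$ be a sequence of entries. Put $\mathrm{out}(E_0)=A$ and $\mathrm{in}(E_{l+1})=A'$. The *mismatches* of $u$ from $A$ to $A'$ are the symmetric differences

$$\Delta_j=\mathrm{out}(E_j)\,\triangle\,\mathrm{in}(E_{j+1})\qquad(0\le j\le l).$$

The word $u$ is *honest* if all mismatches are empty, that is, if it is the factor of $w$ from $A$ to $A'$.

A *checker* of width $J$ is a map $f$ from digits to polynomials in $\mathbb F_2[x]$ of degree less than $J$. We extend it to sets by summation. The word $u$ *passes* $f$ if $\sum_j x^jf(\Delta_j)=0$.

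A checker can be run with $2^{J+1}$ states alongside the format automaton. It keeps a polynomial, initially $f(A)$, and on a letter $(d,d')$ it adds $f(d)+xf(d')$. At the end of an entry it rejects if the constant coefficient is $1$, and otherwise divides by $x$. The word passes exactly when this run survives and ends with $f(A')$.

Honest words pass every checker. If a digit $d$ occurs in a mismatch, then $f(d)$ is multiplied by a nonzero polynomial in the sum. So for uniformly random $f(d)$ and any fixed values at the other digits,

$$\Pr[u\text{ passes } f]\le 2^{-J}. \tag{1}$$

We also need fixed checkers that work even when the learner knows them. Let $\gamma=\lceil13\ell^3\rceil$.

**Lemma 3.3.** *There are checkers $f_y$ of width $\log q$, for $y\in\mathbb F_q$, and checkers $g_{\mu,\alpha}$ of width $4\log q$, for $\mu\in[T]$ and $\alpha\in[q^4]$, with the following properties. For every sequence of mismatches whose first nonempty member is $\Delta_j$:*

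*(a) at most $\gamma$ values $y$ satisfy $\sum_i x^if_y(\Delta_i)\equiv0 \pmod{x^{j+\log q}}$;*

*(b) for each $\mu$, at most $\gamma$ values $\alpha$ satisfy $\sum_i x^ig_{\mu,\alpha}(\Delta_i)=0$;*

*(c) if more than $4\ell^2$ distinct digits occur in the mismatches, then at most $\gamma$ pairs $(\mu,\alpha)$ satisfy the equation in (b).*

We fix such checkers.

### 3.3 Puzzles

A puzzle has four kinds of components: corridors, a gate, a lock and a vault. Only the vault accepts. Its structure is public, but it is entered at one of about $q^{10}$ secret points. The learner could try them all cheaply if it had a short word leading through the lock.

A wrong attempt at the lock is not rejected. It produces a *token* and leads through a corridor and the gate to the same lock, one segment further along $w$. To tell wrong attempts from right ones, the learner must guess the token. This costs about $q$ long queries for each of the $q^3$ stages of the lock. Wrong attempts are rejected outright only in the last segment. To get there, the learner must overcome the same gate $q$ times, at about $q^3$ long queries each time.

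We now give the definition. Let $\mathbb F'$ be a field of characteristic 2 with $4c\le|\mathbb F'|<8c$. Let $p_1,\dots,p_s$ be the polynomials over $\mathbb F_q$ of degree at most 3 with constant term zero. A puzzle depends on the following independent uniform choices.

**(S1)** For each segment $\tau$ and each $y\in\mathbb F_q$, one of the $q$ groups reserved for $y$ is *active*. We call it $G_{\tau,y}$.

**(S2)** In each active group, one of the slots $2,\dots,s+1$ is the *lock slot*. The slots from number 1 up to, but excluding, the lock slot form a *gate zone*.

**(S3)** A checker $f$ of width $\log s$.

**(S4)** For each $i\in[s]$, a tuple $\omega_i=(a_i,b_i,\theta_i,\eta_i)$ with $a_i\colon[c]\times\{0,1\}\to\mathbb F'$, $b_i\colon[c]\times\{0,1\}\to\mathbb F_q$ and $\theta_i,\eta_i\in\mathbb F_q$.

**(S5)** A pair $(\mu,\alpha)\in[T]\times[q^4]$.

For a value $v$ with bits $v_1,\dots,v_c$, put $a_i(v)=\prod_r a_i(r,v_r)$ and $\bar a_i=\sum_v a_i(v)$. Define $b_i(v)$ and $\bar b_i$ likewise, and put $t_i(y)=\eta_i+p_i(y)$.

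The puzzle reads a word $u\$$ and rejects unless $u$ is a sequence of entries. Its run consists of the phases below, starting with corridor $(1,0)$ at the initial boundary. It rejects if a word does not pass its checker, or if $\$$ is read outside the vault.

**Corridor $(\tau,y)$.** Run $f_y$ until the letter that precedes the gate zone of $G_{\tau,y}$ in $w$ is read. The end boundary is the start of that zone. If the word passes, enter the gate at this boundary.

**Gate.** Run $f$, and reject on any letter that lies outside the gate zones. Stop as soon as the last letter of any gate zone is read. The end boundary is the end of that zone. If the word passes, enter the lock.

**Lock.** Reject on any letter that lies outside the lock slots. The *index* of a letter is the number in $[s]$ of its stage within its slot. The *expected index* is initially 1. Afterwards it is the index of the previous letter, increased by one if that letter ended a closing entry. A letter with any other index is a *jump*.

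The lock keeps a checksum in $\mathbb F'$, initially zero, and has two modes.

- It starts in *true mode*. Here it stores the expected index and rejects at every jump.
- In *decoy mode* it stores a token $y\in\mathbb F_q$ and the tag $t_i(y)$, where $i$ is the expected index. It does not store $i$. On a letter of index $j$ it rejects unless the tag equals $t_j(y)$.

A letter with index $j$ and source digit $(z,r,e)$ carries the factors $a_j(r,e)$ and $b_j(r,e)$. At the end of each entry, the product of its $a$-factors is added to the checksum. In decoy mode, the product of its $b$-factors is also added to the token.

If the entry is closing and its last letter has index $j$, the checksum is then compared with $\bar a_j$ and reset to zero.

- If they are equal, the checksum is *correct*. The mode is kept, and in decoy mode $\bar b_j$ is subtracted from the token.
- Otherwise the lock continues in decoy mode with token $\theta_j$.

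The tag is recomputed before the next entry. The phase ends when the expected index becomes $s+1$. Its last letter is then the last letter of a lock slot in some segment $\tau$, and the run continues at the boundary after that slot. In true mode it enters the vault. In decoy mode with token $y$ it enters corridor $(\tau+1,y)$ if $\tau<q$, and rejects if $\tau=q$.

**Vault.** Run $g_{\mu,\alpha}$ until $\$$, with the final boundary of $w$ as end boundary. Accept if the word passes and one of its entries is the first entry of the $\mu$-th tail slot.

An honest lock slot has correct checksums throughout. Hence the honest remainder is accepted from the start of any corridor, gate or vault phase. In particular, every puzzle accepts $w\$$.

### 3.4 The Target Machine

The corridors have $\mathcal O(q^3)$ states in total, and so does the gate. The lock also stores the partial products of the current entry. It therefore has $\mathcal O(sc^2)$ states in true mode and $\mathcal O(q^3c^2)$ in decoy mode. Including the format automaton, a puzzle has $\mathcal O(q^3\ell^3)$ states outside the vault.

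The vault states for all pairs $(\mu,\alpha)$ together number $\mathcal O(Tq^8c)=\mathcal O(q^{14}\ell)$, which is at most $n/2$. Their transitions do not depend on any random choice, so all puzzles can share them.

The target $\mathcal M$ consists of $P$ independent puzzles with a shared vault, where $P=\Theta(n/(q^3\ell^3))$ is a power of two. A binary tree over two further inputs selects puzzle $p$ by a word $\sigma_p$ of length $\log P\le\ell$. The output is $1$ on an accepted $\$$ and $0$ everywhere else. After acceptance or rejection, and on every unspecified transition, the machine moves to a sink. For suitable constants, $\mathcal M$ has at most $n$ states and uses at most $k$ inputs.

## 4 Lower Bound Proofs

In this section we prove the main result.

**Theorem 4.1.** *There is a constant $n_0$ such that the following holds. Let $n\ge n_0$, $m\ge n^2$ and $\kappa=\min\{k^{1/9},n^{1/14}\}\ge\log^6m$. For every $h\le m/10$ and every $h$-bounded learning algorithm $A$,*

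$$\#inp\_symb(A,n,k,m)\;\ge\;\frac{\kappa\, n\, m}{\log^9m}-h\cdot\#equiv(A,n,k,m).$$

We first study one puzzle. Put $N=q^4/\ell^{5.5}$. A *strategy* asks, deterministically and adaptively, whether words $u\$$ are accepted. Its queries have total length at most $N|w|$, whatever the answers are. We may assume that each $u$ is a sequence of entries.

The *ideal puzzle* differs from the real one in one respect. When a lock phase ends in true mode, or ends in the last segment, the ideal puzzle accepts exactly if the remaining input is the honest remainder. It does not depend on (S5).

Call a query *long* if its length is at least $|w|/2$. A strategy asks at most $2N$ long queries. The ideal puzzle rejects all other queries, because every honest remainder after a lock phase contains the tail.

### 4.1 Reaching the Last Segment

**Lemma 4.2.** *Run a strategy against the ideal puzzle. With probability $1-o(1)$, no long query ends a lock phase in decoy mode in the last segment.*

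*Proof.* A gate or lock phase *touches* the segments of the letters it reads. A gate phase also touches the segment in which it starts. A *gate word* is a sequence of entries that is read from the start boundary of a gate zone, has all its letters in gate zones, and stops at the first letter that ends a gate zone.

*Claim.* If a gate word is not honest, then every segment it touches has a digit in a mismatch.

Suppose that a touched segment has no digit in a mismatch. Consider a letter of the word that lies in this segment. Its source digit belongs to the start boundary or is the target digit of a letter in the previous entry. That earlier letter lies in the same stage or the preceding one. It therefore lies in the same gate zone, because each zone is preceded by a slot outside all zones. Going backwards, we find that the word starts in this segment. Going forwards from the start boundary, the source digits of each entry are then forced, up to the end of the zone. So the word is honest, which proves the claim.

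*The simulation.* Let $\xi_\tau$ consist of the choices (S2) for segment $\tau$ and the values of $f$ on its digits. We describe a player in the guessing game with secrets $\xi_1,\dots,\xi_q$. At *level* $\tau$, the revealed secrets are $\xi_1,\dots,\xi_{\tau-1}$. The player then also uses (S4) and the active groups of segments $1,\dots,\tau$. It starts at level 1 and stops if all secrets are revealed.

The player runs the strategy and rejects queries that are not long. On a long query it follows the run until a gate or lock phase touches a segment numbered $\tau$ or higher. Up to that point the run is known. If this never happens, the answer is known too. Otherwise we define a *near* and a *far* event.

1. For a lock phase, consider its first letter from such a segment. The near event is that this letter lies in a lock slot of segment $\tau$. The far event is that it lies in a lock slot of a later segment.
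2. For a gate phase, which necessarily starts in a segment numbered at most $\tau$, the near event is that one of the following happens:
   - the phase passes with a word that is not honest and touches no segment after $\tau$;
   - the phase starts in segment $\tau$, and the first deviation of the remaining input lies in the lock slot of its group.

   The far event is that the phase touches a segment after $\tau$ and passes.

The near event is determined by $\xi_\tau$ and the known data, and the player tests it. A fixed position lies in a given lock slot with probability at most $1/s$. Together with the claim and (1), this bounds the success probability by $2/s$. So the test has weight at most $4/s$.

On success, the player processes the same query again at the next level. On failure, it accepts exactly if the phase is a gate phase whose remaining input is the honest remainder.

This answer is right unless the far event occurs. Indeed, if neither event occurs, then either the phase rejects, or the run reads a gate zone and its lock slot honestly and ends that lock phase in true mode. In both cases, no lock phase ends in decoy mode in a segment numbered $\tau$ or higher.

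*The probabilities.* There are at most $2N+q$ tests. By Lemma 2.3, applied for fixed (S1) and (S4), all secrets are revealed with probability at most

$$e^{4(2N+q)/s}\,2^{-q}=o(1).$$

The history of the player up to a test at level $\tau$ is independent of all choices for later segments. We bound the far event conditionally on this history.

For a lock phase, a fixed letter must lie in an active group and in its lock slot, which has probability at most $1/(qs)$. For a gate phase, the first remaining letter from a later segment must lie in an active group, which has probability at most $1/q$. Given all zones, the gate word is fixed. It touches that later segment and is not honest, so it passes with probability at most $1/s$ by the claim and (1).

Some far event therefore occurs with probability at most $(2N+q)/(qs)=o(1)$. Outside these two exceptions, the simulation is correct and its level never exceeds $q$. The lemma follows. □

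### 4.2 Finding a Short Key

A *key* is a word that takes the lock from its initial state to the end of the phase in true mode.

**Lemma 4.3.** *Run a strategy against the ideal puzzle. With probability $1-o(1)$, no query has a key of length less than $L/2$ as a factor.*

*Proof.* Fix (S1)–(S3). We describe a player in the guessing game with secrets $\omega_1,\dots,\omega_s$. It simulates the strategy exactly, and stops once at least $s/4$ secrets are revealed.

*Visits.* A *visit* of index $i$ is a sequence of entries whose letters all have index $i$. It begins at the start of a lock phase or after a closing entry, and ends with the next closing entry. Let $V$ be the set of values that occur in it an even number of times, zero included. The visit is *clean* if $V=\emptyset$ and *dirty* otherwise.

Since the fields have characteristic 2, the checksum of the visit is correct exactly when $\sum_{v\in V}a_i(v)=0$. In that case the token, if there is one, changes by $\sum_{v\in V}b_i(v)$.

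A clean visit has at least $2^c$ entries and changes neither mode nor token. For a dirty visit, both sums are nonzero homogeneous polynomials of degree $c$ in the random factors. By the Schwartz–Zippel lemma, for every $y\in\mathbb F_q$,

$$\Pr\Big[\sum_{v\in V}a_i(v)=0\Big]\le\frac14,\qquad \Pr\Big[\sum_{v\in V}b_i(v)=y\Big]\le\frac cq. \tag{2}$$

*Checkpoints.* Suppose that a lock phase ends. If the remaining input is the honest remainder, the query is accepted for every mode and token. Otherwise it is rejected if the phase ends in true mode or in the last segment.

In the remaining case, the phase ends in decoy mode in a segment $\tau<q$, and the remaining input is not honest. Let $Y$ be the set of tokens $y$ for which corridor $(\tau+1,y)$ would pass with a word that is not honest, or for which the first deviation lies in $G_{\tau+1,y}$. The player can compute $Y$.

For $y\notin Y$ the query is rejected. Either the corridor rejects, or the first deviation comes after $G_{\tau+1,y}$. In the latter case the next lock phase ends in true mode with a remainder that is not honest.

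We have $|Y|\le\gamma+\log q+1\le2\gamma$. To see this, let $\Delta_j$ be the first nonempty mismatch of the remaining input. Each entry ends the corridor of at most one token, so fewer than $\log q$ corridors end at entries $j+1,\dots,j+\log q-1$. Those that end earlier are honest. Those that end later share the mismatches $\Delta_0,\dots,\Delta_{j+\log q-1}$, so at most $\gamma$ of them pass, by Lemma 3.3(a). Finally, the first deviation lies in at most one group.

A *checkpoint* is a jump, or the end of a lock phase in a segment $\tau<q$ with a remainder that is not honest. We say that a jump from expected index $i$ to index $j$ is *cleared* if the lock is in decoy mode with $t_i(y)=t_j(y)$. The end of a phase is cleared if the lock is in decoy mode with $y\in Y$.

A query that does not clear a checkpoint is rejected. So it suffices to decide the checkpoints of each long query in order, and to determine the state at each cleared one. Here we disregard the tag, which is a function of the token and the expected index.

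*Tests at checkpoints.* Consider the stretch leading to a checkpoint from the previous jump of the same phase, or from the start of the phase. It consists of visits with distinct indices, possibly with an incomplete visit at either end. An incomplete visit at the beginning will have a revealed secret, by step 1 below. The test proceeds as follows.

1. If the checkpoint is a jump from $i$ to $j$, read $\omega_i$ and $\omega_j$ unless they are revealed.
2. Go backwards through the dirty visits of the stretch, reading their secrets when necessary. Stop after the first incorrect checksum, or when no dirty visit is left.
3. Succeed if the checkpoint is cleared.

The values read determine the state at the checkpoint. This is because an incorrect checksum erases the earlier state and clean visits have no effect. If nothing has to be read, the player knows the outcome and makes no test.

Let $G$ be the number of secrets read in step 2. It depends only on the components $a_i$. By (2), $\Pr[G\ge g]\le4^{-(g-1)}$ for $g\ge1$, so

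$$\mathbb E[2^G]=1+\sum_{g\ge1}2^{g-1}\Pr[G\ge g]\le3.$$

Suppose first that step 1 reads a secret. The mode, the token and $G$ do not depend on $\eta_i$ or $\eta_j$, and at least one of these is uniform. The jump is thus cleared with conditional probability at most $1/q$. The weight is at most $4\cdot3/q$.

Suppose next that step 1 reads nothing. Success then requires the token to lie in a known set of size at most $2\gamma$. For a jump this holds because $t_i-t_j$ is a known nonconstant polynomial of degree at most 3.

Let $\omega_d$ be the first secret read in step 2, and condition on everything except $b_d$ and $\theta_d$. This fixes $G$ and the mode. Index $d$ occurs in only one visit of the stretch, and all later visits have correct checksums. So in decoy mode the token at the checkpoint is a constant plus either $\theta_d$ or $\sum_{v\in V}b_d(v)$. By (2), the weight is at most $3\cdot2\gamma c/q$.

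In both cases the weight is $\mathcal O(\ell^4/q)$. Each long query has at most one failed test, and each successful test reveals a secret. Hence there are at most $2N+s/4$ tests at checkpoints.

*Tests for keys.* For every query, long or not, the player also considers each factor that has the form of $s$ consecutive visits with indices $1,\dots,s$. At most one such factor starts at each position. If more than $s/2$ of its visits are dirty, the player picks $s/4$ dirty visits with unrevealed secrets and tests whether all their checksums are correct. By (2), this test has weight at most $2^{s/4}4^{-s/4}=2^{-s/4}$.

A key of length less than $L/2$ has this form and has fewer than $s/2$ clean visits. Its test succeeds. So if such a key occurs in any query, at least $s/4$ secrets are revealed.

The total weight of all tests is at most

$$(2N+s/4)\cdot\mathcal O(\ell^4/q)+Nm\,2^{-s/4}=o(s),$$

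because $N=qs/\ell^{5.5}$ and $q\ge\ell^5$. By Lemma 2.3, at least $s/4$ secrets are revealed with probability at most $e^{o(s)}2^{-s/4}=o(1)$. □

### 4.3 Opening the Vault

**Lemma 4.4.** *For every strategy, with probability $1-o(1)$ the real and the ideal puzzle give the same answers to all its queries.*

*Proof.* Run the strategy against the ideal puzzle. Fix choices (S1)–(S4) for which the conclusions of Lemmas 4.2 and 4.3 hold. This fixes the queries, while $(\mu,\alpha)$ is still uniform.

The puzzles can disagree on a query in two ways. In the first, a lock phase ends in decoy mode in the last segment and is followed by the honest remainder. Such a query is long, so Lemma 4.2 excludes it. In the second, the vault accepts a remainder that is not honest.

Consider a query of length $\lambda$ that enters the vault with such a remainder. It contains a key, so $\lambda\ge L/2$ by Lemma 4.3. We count the pairs $(\mu,\alpha)$ for which it is accepted.

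If more than $4\ell^2$ digits occur in the mismatches of the remainder, there are at most $\gamma$ such pairs, by Lemma 3.3(c).

Otherwise, at most $4\ell^2$ tail slots have a digit in a mismatch. If the remainder contains the first entry of any other tail slot, then each entry of that slot forces the next one, so it contains the whole slot. Thus at most $4\ell^2+\lambda/L$ values of $\mu$ are possible. By Lemma 3.3(b), each allows at most $\gamma$ values of $\alpha$.

In both cases there are at most $\gamma(8\ell^2+1)\lambda/L$ pairs. The query lengths sum to at most $N|w|=2NTL$. The probability of a disagreement is therefore at most

$$\frac{\gamma(8\ell^2+1)\cdot2NT}{Tq^4}=\mathcal O(\ell^{-1/2})=o(1).\qquad\square$$

### 4.4 A Lower Bound Symbol Complexity for Randomized Algorithms

*Proof of Theorem 4.1.* Let the target be the random machine $\mathcal M$ of Section 3.4. The teacher records which puzzles are *solved*, initially none. On a hypothesis $\mathcal H$, it takes the first unsolved puzzle $p$ and proceeds as follows.

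1. If $\mathcal H$ does not accept $\sigma_pw\$$, return this word.
2. Otherwise, let $u$ be the lexicographically first of the shortest words over the letters for which $\mathcal H$ accepts $\sigma_pu\$$. We call $u\$$ a *probe*. If $\mathcal M$ rejects $\sigma_pu\$$, return that word.
3. Otherwise, mark $p$ as solved and repeat with the next puzzle.

Once all puzzles are solved, the teacher confirms a correct hypothesis and otherwise returns a shortest counterexample, which has length at most $n+h$ [11]. All returned words are counterexamples of length at most $m$.

A correct hypothesis causes all puzzles to be solved, so this happens with probability at least $1/2$. By minimality, $\mathcal H$ repeats no state while reading $u$. Hence $|u|<h\le m/10\le|w|/2$. The word $u$ is then too short to contain the tail, and the ideal puzzle rejects every probe. So a puzzle is solved only by a probe on which its real and ideal versions disagree.

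An output query that begins with $\sigma_pu\$$, for a word $u$ over the letters, is answered by the single query $u\$$ to puzzle $p$. Every other output query produces only zeros. Let $X_p$ be the total length of the queries to puzzle $p$, probes included, until all puzzles are solved.

Let $S$ be the number of input symbols used by $A$, and let $R$ be its number of equivalence queries. There are at most $R+P$ probes, each of length at most $h$. Therefore

$$\sum_pX_p\le S+h(R+P).$$

Fix $p$, the random bits of $A$ and all other puzzles. The learner and the teacher together then query puzzle $p$ deterministically. Stopping them before the total length exceeds $N|w|$ gives a strategy. By Lemma 4.4, the probability that $p$ is solved with $X_p\le N|w|$ is $o(1)$.

It follows that $\Pr[X_p>N|w|]\ge1/3$ for large $n$, and so

$$\mathbb E[S+hR]\;\ge\;P\Big(\frac{N|w|}{3}-h\Big)=\Omega\Big(\frac{n}{q^3\ell^3}\cdot\frac{q^4}{\ell^{5.5}}\cdot m\Big)=\Omega\Big(\frac{\kappa nm}{\ell^{8.5+1/9}}\Big).$$

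For large $n$ this is at least $\kappa nm/\ell^9$. The expectation includes the choice of $\mathcal M$, so the same inequality holds for some fixed target. This proves the theorem. □

**Corollary 4.5.** *Suppose that the hypothesis sizes and the expected number of equivalence queries of a learning algorithm $A$ are bounded by a polynomial in $k$ and $n$. Then for every sufficiently large integer constant $C$, with $k=n$ and $m=n^C$,*

$$\#inp\_symb(A,n,k,m)\in\Omega\big(n^{15/14}\,m/\log^9n\big).$$

*In particular, $A$ does not have symbol complexity $\mathrm{poly}(k,n)+nm\,\mathrm{polylog}(m)$.*

*Proof.* For large $C$ and $n$ we have $h\le m/10$ and $h\cdot\#equiv(A,n,k,m)\le m$, so Theorem 4.1 gives the bound. For the last statement, also choose $C$ so that $m$ exceeds the additive polynomial. □

## 5 Conclusion and Future Work

We have shown that long counterexamples are costly for every learner with polynomially many hypotheses of polynomial size, even with randomization and unlimited computation. The cost can reach $n^{15/14-o(1)}m$ symbols, which is polynomially more than the total length of $n$ counterexamples. Our machines output $1$ only when they accept, so the same proof applies to DFAs with membership queries.

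We have not determined the optimal exponent. The value $1/14$ comes from the size of the shared vault, and a smaller vault with the same guarantees would improve it. Our construction also needs a growing alphabet, because the gate behaves independently on the letters of different segments. It remains open whether randomized learners need a superlinear number of long queries over a fixed alphabet.

## A Omitted Proofs

### Lemma 2.3

Let $X$ be the total number of revealed secrets. We show that $\mathbb E[2^X]\le e^W$, by induction on the maximal number of tests. Markov's inequality then gives the lemma. Without tests there is nothing to prove.

Let the first test have weight $p$. The behaviour of the player after a failure is itself a player, with total weight at most $W-p$. Run this player on the unconditioned secrets. By induction, $\mathbb E[2^X\mathbf 1_{\text{failure}}]\le e^{W-p}$.

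Next, condition on a successful path of the first decision tree. The secrets not read on this path are still independent and have their original distribution. Applying the induction hypothesis and summing over the successful paths gives $\mathbb E[2^X\mathbf 1_{\text{success}}]\le p\,e^{W-p}$.

Hence $\mathbb E[2^X]\le(1+p)e^{W-p}\le e^W$. □

### Lemma 3.3

Choose all checkers independently and uniformly. Consider one checker $g$, whose width $J$ is at most $\ell$. The *window* at $j$ consists of the coefficients of $x^j,\dots,x^{j+J-1}$ in $\sum_i x^ig(\Delta_i)$.

Suppose that a digit $d$ first occurs in $\Delta_j$. For $0\le e<J$, the coefficient of $x^{j+e}$ is the coefficient of $x^e$ in $g(d)$, plus terms that involve only lower coefficients of $g(d)$ and values at other digits. Given the values at other digits, the window therefore vanishes with probability $2^{-J}$.

This window involves no digit whose first occurrence is at $j+J$ or later. So if three digits have first occurrences at mutual distance at least $J$, their three windows all vanish with probability $2^{-3J}$.

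Each mismatch has at most $2c$ digits. If more than $4\ell^2\ge4cJ$ digits occur, then more than $2J$ indices are first occurrences. The first, the $(J+1)$-th and the $(2J+1)$-th of them give three such digits.

For (a) and (b), it thus suffices to bound the number of checkers in the family for which one given window vanishes. For (c), it suffices to do so for three given windows. The families have sizes $q$, $q^4$ and $Tq^4\le q^{12}$, and the respective probabilities are $q^{-1}$, $q^{-4}$ and $q^{-12}$. In each case, with $F$ the size of the family, the probability that at least $\gamma$ members satisfy the condition is at most

$$\binom F\gamma F^{-\gamma}\le\frac1{\gamma!}\le2^{-\gamma}.$$

There are fewer than $m$ digits, so there are at most $m^{2c}\le2^{2\ell^2}$ possible mismatches. A window condition is specified by the $2J-1$ mismatches $\Delta_{j-J+1},\dots,\Delta_{j+J-1}$, where those outside the sequence are empty. Hence there are at most $2^{4\ell^3}$ window conditions and at most $2^{12\ell^3}$ triples of them.

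The probability that (a), (b) or (c) fails is therefore at most

$$\big((T+1)\,2^{4\ell^3}+2^{12\ell^3}\big)\,2^{-\gamma}<1.$$

So the required checkers exist. □
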